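\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\def\argmin{\mathop{\rm argmin}}
\def\ord{\mathop{\rm ord}}
\def\one{\mathbf{1}}

\title{\LARGE \bf Exact Saturation of Push-Pull and Other Linear Distributed Methods for Ill-Posed Least-Norm Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a fixed network can recover the least-norm solution of an ill-posed least-squares problem from data with noise level $\delta$. Under a source condition of order $\nu$, centralized gradient descent with early stopping attains the optimal error $\delta^{2\nu/(2\nu+1)}$ for every $\nu$. We determine how much of this property survives decentralization. Consider any linear time-invariant distributed gradient method with geometric mixing, started at zero with a small fixed step-size. For attainable data, it reaches the optimal order if and only if $\nu\le q+\frac12$, where $q$ is an order of vanishing of its transfer matrix. Beyond this index, no stopping rule helps. For Push-Pull the index is $\frac12$ unless the step-sizes balance the network. It is $\frac32$ if they do, except when the method reduces to centralized gradient descent. Iteratively regularized Push-Pull with a small fixed step-size has index $1$. On unbalanced networks, Tikhonov regularization therefore beats early stopping, which reverses the classical ranking. A cascaded Push-Pull method reaches any prescribed index with local weights. Finally, a network-oblivious linear method that mixes on all lazy directed cycles and sends $r$ vectors per round has index at most $r-\frac12$ for generic doubly stochastic weights, and this bound is attained.
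\end{abstract}

\section{Introduction}
We study a network of $m\ge2$ agents that seeks the solution $x^*$ of the bilevel problem
\begin{align}\label{prob}
\min_{x\in X}\ \tfrac12\|x\|^2\quad\hbox{s.t.}\quad x\in\argmin_{x'\in X}\sum_{i=1}^m g_i(x'),
\end{align}
where $g_i(x)\triangleq\frac12\|A_ix-b_i\|^2$ belongs to agent $i$. Let $A$ and $b$ stack the $A_i$ and the $b_i$, and let $T\triangleq A^*A$.

\begin{assumption}\label{as:prob}
(a) The $A_i:X\to Y_i$ are linear maps between real Hilbert spaces, with $\|A_i\|\le1$. (b) The solution exists and $x^*=T^\nu w$, where $\nu>0$ and $\|w\|\le1$. (c) The agents hold data $b^\delta$ with $\|b^\delta-b\|\le\delta$ in place of $b$.
\end{assumption}

Part (b) is the usual source condition. We put $\rho\triangleq Ax^*-b$ and call the data \emph{attainable} if $\rho=0$. The nonzero singular values of $A$ may be arbitrarily small, and our bounds do not depend on them.

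The best error that any method can guarantee under Assumption~\ref{as:prob} has order $\delta^{2\nu/(2\nu+1)}$. Gradient descent with early stopping attains this order for all $\nu$. Tikhonov regularization attains it only for $\nu\le1$, and is said to \emph{saturate} there \cite{EHN}.

\noindent\textbf{Special cases of the model:} Problem \eqref{prob} covers (i) estimation in sensor networks, where $A_i$ is a measurement matrix, and (ii) distributed deblurring, where $A_i$ is a block of the blurring operator. Both are test problems in Yousefian's work on bilevel optimization in directed networks \cite{Y}, which is our starting point.

\noindent\textbf{Existing theory:} Distributed gradient descent \cite{NO}, EXTRA \cite{EXTRA} and Push-Pull \cite{PP,XK} are linear time-invariant methods, and their description by linear systems is well established \cite{SVL}. For strongly convex problems, exact worst-case rates of some gradient tracking methods are known \cite{TCX}. In \cite{Y}, Push-Pull is combined with a vanishing Tikhonov term to solve bilevel problems, and \cite{QYZ} extends this to equilibrium selection. These two papers assume exact data. Recent centralized results on regularization for bilevel problems include \cite{BCCH,SSJ}.

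The closest work on noisy data concerns other splitting schemes. Kindermann and Leit\~ao \cite{KL} prove rates for Kaczmarz iterations, and our use of a numerical range estimate is in the spirit of theirs. Jin, Zhou and Zou \cite{JZZ} study saturation of stochastic gradient descent. Richards and Rebeschini \cite{RR} obtain optimal statistical rates for distributed gradient descent when all agents sample from one distribution and the weights are symmetric. We know of no earlier work that determines the saturation of a distributed method.

\noindent\textbf{Research gap and contributions:} The experiments in \cite{Y} apply Push-Pull to a regularized problem because no guarantee was available for the ill-posed one. Centralized theory suggests the opposite choice, since early stopping never saturates. We settle which choice is more accurate, as part of a general classification. For small fixed step-sizes, we prove the following.

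(i) Every linear time-invariant method with geometric mixing has saturation index exactly $q+\frac12$ (Theorem~\ref{thm:index}). The lower bound holds for every fixed step-size and every stopping rule.

(ii) Push-Pull has index $\frac12$, $\frac32$ or $\infty$, according to an explicit condition on its weights and step-sizes. A cascade of depth $\ell$ has index at least $\ell-\frac12$ (Corollary~\ref{cor:pp}).

(iii) Among network-oblivious linear methods that mix on all lazy directed cycles, the largest index with $r$ vectors per round is $r-\frac12$ for generic doubly stochastic weights (Theorem~\ref{thm:band}).

(iv) Iteratively regularized Push-Pull has index exactly $1$ (Theorem~\ref{thm:ir}).

The model is narrower than that of \cite{Y}, since both levels are quadratic. Noise is deterministic, the network is fixed, and the step-size does not depend on $\delta$. We optimize accuracy and do not claim that the number of rounds is optimal.

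\noindent\textbf{Notation:} Matrices in $\mathbb{R}^{m\times m}$ act blockwise on $X^m$. Thus $\one x$ is the vector with $m$ copies of $x$, and $\one^T$ sums the blocks. Let
\[
\mathbf{A}\triangleq\mathrm{diag}(A_i),\quad\mathbf{T}\triangleq\mathbf{A}^*\mathbf{A},\quad\Pi\triangleq\tfrac1m\one\one^T,\quad\Pi^\perp\triangleq I-\Pi ,
\]
so that $A=\mathbf{A}\one$. For $\mathbf{x}\in X^m$, let $\nabla\mathbf{g}(\mathbf{x})\triangleq\mathbf{T}\mathbf{x}-\mathbf{A}^*b^\delta$. The transform of a sequence is $\hat u(z)\triangleq\sum_{k\ge0}u_kz^{-k}$, and we always write $s\triangleq z-1$. Spaces are complexified when needed. Positive constants $c$ and $C$ may depend on the method, its parameters and $\nu$. They never depend on $A_i$, $b$, $\delta$ or $k$.

\section{Algorithm outline}
Suppose that a method starts from the zero state and combines gradients, memory and messages with constant scalar coefficients. Then its iterates $\mathbf{x}_k=(x_{i,k})_{i=1}^m$ satisfy
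\begin{align}\label{lti}
\mathbf{x}_k=-\gamma\sum_{j=0}^{k-1}\mathbf{K}_{k-j}\nabla\mathbf{g}(\mathbf{x}_j)
\end{align}
for a step-size $\gamma>0$ and matrices $\mathbf{K}_1,\mathbf{K}_2,\ldots\in\mathbb{R}^{m\times m}$.

\begin{assumption}[Geometric mixing]\label{as:mix}
The matrices $\mathbf{K}_j$ converge geometrically to a positive multiple of $\one\one^T$.
\end{assumption}

In words, a gradient entered by any agent eventually moves all agents equally. We absorb the multiple into $\gamma$. The \emph{transfer matrix} is then
\[
\mathbf{K}(z)\triangleq\sum_{j\ge1}\mathbf{K}_jz^{-j}=\frac{\one\one^T}{s}+\mathbf{N}(z),
\]
where $\mathbf{N}$ is analytic and bounded on $|z|\ge\sigma$ for some $\sigma\in[\frac34,1)$. Define
\[
\gamma_0\triangleq\Big(20\max\big\{m,\ \sup\nolimits_{|z|\ge\sigma}\|\mathbf{N}(z)\|\big\}\Big)^{-1}.
\]

\begin{definition}\label{def:q}
Let $\ord$ denote the order of vanishing at $z=1$, with $\ord 0=\infty$. Set
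\begin{align*}
q&\triangleq\min\{\ord(\Pi^\perp\mathbf{K}),\ 1+\ord(\Pi\mathbf{K}\Pi^\perp)\},\\
q'&\triangleq\min\{\ord(\Pi^\perp\mathbf{K}\Pi^\perp),\ 1+\ord(\Pi\mathbf{K}\Pi^\perp)\}.
\end{align*}
\end{definition}

We have $q'\ge q\ge0$. Moreover, $q=\infty$ exactly when $\mathbf{K}$ is a scalar function times $\one\one^T$, so that all agents run the same centralized iteration.

\begin{definition}
Let $\mathcal{E}_\nu(\delta)$ be the supremum of
\[
\inf_{k\ge0}\ \max_i\|x_{i,k}-x^*\|
\]
over all problems and data that satisfy Assumption~\ref{as:prob} with $\rho=0$. The \emph{saturation index} is the supremum of those $\nu$ for which $\mathcal{E}_\nu(\delta)=\mathcal{O}(\delta^{2\nu/(2\nu+1)})$ as $\delta\to0$.
\end{definition}

Because of the infimum over $k$, a lower bound on $\mathcal{E}_\nu$ applies even to a stopping rule that knows $x^*$.

Our main example uses the two weight matrices of \cite{PP,Y}.

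\begin{assumption}\label{as:RC}
The matrices $\mathbf{R}$ and $\mathbf{C}$ are nonnegative with positive diagonals, $\mathbf{R}\one=\one$ and $\one^T\mathbf{C}=\one^T$. The digraphs of $\mathbf{R}$ and $\mathbf{C}^T$ have spanning trees with a common root.
\end{assumption}

Under this assumption, $1$ is a simple eigenvalue of both matrices, and their other eigenvalues lie in the open unit disk. The nonnegative vectors with $u^T\mathbf{R}=u^T$, $\mathbf{C}v=v$ and $u^T\one=\one^Tv=1$ satisfy $u^Tv>0$ \cite{PP}. The agents' relative step-sizes form a nonnegative diagonal matrix $\boldsymbol{\Gamma}$, which we normalize by $u^T\boldsymbol{\Gamma}v=1$.

\begin{algorithm}
\caption{Cascaded Push-Pull of depth $\ell\ge1$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mathbf{x}^l_0:=0$ for $1\le l\le\ell$, and $\mathbf{y}^l_0:=\nabla\mathbf{g}(0)$ for $0\le l\le\ell$.
\FOR{$k=0,1,\ldots$}
\STATE $\mathbf{x}^1_{k+1}:=\mathbf{R}(\mathbf{x}^1_k-\gamma\boldsymbol{\Gamma}\mathbf{y}^\ell_k)$
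\STATE $\mathbf{x}^l_{k+1}:=\mathbf{R}\mathbf{x}^l_k+\mathbf{x}^{l-1}_{k+1}-\mathbf{x}^{l-1}_k$ for $l=2,\ldots,\ell$
\STATE $\mathbf{x}_{k+1}:=\mathbf{x}^\ell_{k+1}$ and $\mathbf{y}^0_{k+1}:=\nabla\mathbf{g}(\mathbf{x}_{k+1})$
\STATE $\mathbf{y}^l_{k+1}:=\mathbf{C}\mathbf{y}^l_k+\mathbf{y}^{l-1}_{k+1}-\mathbf{y}^{l-1}_k$ for $l=1,\ldots,\ell$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\ell=1$, Algorithm~\ref{alg} is Push-Pull. In general, an iteration takes one gradient per agent and one round in which $2\ell$ vectors are sent. Cascades of this kind come from dynamic average consensus \cite{ZM}. Taking transforms gives
\begin{align}\label{Kl}
\mathbf{K}(z)=s^{2\ell-1}(z-\mathbf{R})^{-\ell}\,\mathbf{R}\boldsymbol{\Gamma}\,(z-\mathbf{C})^{-\ell}.
\end{align}

The \emph{iteratively regularized} version of \eqref{lti} is
\begin{align}\label{ir}
\mathbf{x}_k=-\gamma\sum_{j=0}^{k-1}\mathbf{K}_{k-j}\Big(\nabla\mathbf{g}(\mathbf{x}_j)+\frac{\lambda_j}{m}\mathbf{x}_j\Big),
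\end{align}
where $\lambda_j\triangleq\lambda_0(j+1)^{-\vartheta}$, $0<\lambda_0\le1$ and $0<\vartheta<1$. For Push-Pull, this is the algorithm of \cite{Y} for problem \eqref{prob}, started at zero and run with constant step-sizes.

\section{Preliminaries of convergence analysis}
We estimate transforms outside a wedge with vertex $z=1$. Let
\begin{align*}
\mathcal{W}&\triangleq\{1\}\cup\{1+s:\ 0<|s|<\tfrac12,\ |\arg s|>\tfrac{3\pi}4\},\\
\Omega&\triangleq\{|z|\ge\sigma\}\setminus\mathcal{W}.
\end{align*}
On the closure of $\mathcal{W}$ we have $|z|\le e^{-|s|/3}$. The part of its boundary with $|s|=\frac12$ lies in $|z|<\frac34$.

For a Banach space valued function $F$ that is analytic on $\Omega$, put
\[
F_k\triangleq\frac1{2\pi\mathrm{i}}\oint_{|z|=2}F(z)z^{k-1}\,dz .
\]
If $F$ continues the transform of a sequence, then $F_k$ is the $k$th term of that sequence. From now on, bounds on functions of $z$ are asserted only for $|z|\le2$. Part (a) of the next lemma is the transfer principle of \cite{FO}.

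\begin{lemma}\label{lem:tr}
(a) If $\beta\in\mathbb{R}$ and $\|F\|\le M|s|^{\beta-1}$ on $\Omega$, then $\|F_k\|\le C_\beta Mk^{-\beta}$ for $k\ge1$.

(b) Let $0<\zeta\le1-\sigma$. If $F$ is analytic and $\|F\|\le M/(|s|+\zeta)$ on $\Omega\cup\{|s|\le\zeta\}$, then $\|F_k\|\le CMe^{-\zeta k/3}$ for $k\ge0$.
\end{lemma}
\begin{proof}
(a) Deform the contour into three parts: the arc $|s|=(1-\sigma)/k$ outside $\mathcal{W}$, the two sides of $\mathcal{W}$, and the arc $|z|=\sigma$ outside $\mathcal{W}$. Up to a constant times $M$, they contribute
\[
k^{-\beta},\qquad\int_{(1-\sigma)/k}^\infty y^{\beta-1}e^{-yk/3}\,dy,\qquad\sigma^k .
\]
Each is $\mathcal{O}(k^{-\beta})$.

(b) The case $k=0$ is immediate. If $0<\zeta k\le1$, use (a) with $\beta=0$. Otherwise replace the small arc by the arc $|s|=\zeta$ inside $\mathcal{W}$. The three contributions become $e^{-\zeta k/3}$, $\int_\zeta^\infty y^{-1}e^{-yk/3}dy$ and $\sigma^k$. Each is $\mathcal{O}(e^{-\zeta k/3})$.
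\end{proof}

The next lemma isolates the slow part of the dynamics. Define
\begin{gather*}
U\triangleq(I+\gamma\mathbf{N}\mathbf{T})^{-1},\qquad V\triangleq(I+\gamma\mathbf{A}\mathbf{N}\mathbf{A}^*)^{-1},\\
\Phi\triangleq(s+\gamma A^*VA)^{-1}.
\end{gather*}
Put $\Omega_0\triangleq\Omega$. For $0<\lambda\le1$, put
\[
\Omega_\lambda\triangleq\Omega\cup\big\{|s|\le\lambda\min\{\gamma/2,1-\sigma\}\big\}.
\]

\begin{lemma}\label{lem:res}
Let Assumption~\ref{as:mix} hold and $\gamma\le\gamma_0$. Suppose $\|A_i\|^2\le2$ and $T\succeq\lambda I$, where $0\le\lambda\le1$. Then $U$, $V$ and $\Phi$ are analytic on $\Omega_\lambda$, with $\|U\|\le\frac{10}9$, $\|V-I\|\le\frac19$ and
\[
\|\Phi\|\le\frac4{|s|+\gamma\lambda},\qquad\|\Phi A^*\|\le\frac2{\sqrt{\gamma|s|}}.
\]
\end{lemma}
\begin{proof}
The claims on $U$ and $V$ follow from $2\gamma\|\mathbf{N}\|\le\frac1{10}$. For $x\in X$, put $h=\|x\|^2$ and $h'=\gamma\|Ax\|^2$. Then
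\[
\langle(s+\gamma A^*VA)x,x\rangle=sh+(1+\epsilon)h',\qquad|\epsilon|\le\tfrac19 .
\]
We claim that
\begin{align}\label{coer}
|sh+(1+\epsilon)h'|\ge\tfrac14(|s|h+h').
\end{align}
Each point of $\Omega_\lambda$ falls under one of three cases.
\begin{itemize}
\item If $|\arg s|\le\frac{3\pi}4$, use $|sh+h'|\ge\cos(\frac{3\pi}8)(|s|h+h')$.
\item If $|s|\ge\frac12$, use $h'\le2m\gamma h\le|s|h/5$.
\item If $|s|\le\gamma\lambda/2$, use $|s|h\le h'/2$.
\end{itemize}
By the Lax--Milgram lemma, $\Phi$ exists. Applying \eqref{coer} to $x=\Phi y$ gives the first bound. For $x=\Phi A^*y$, it gives
\[
2\sqrt{\gamma|s|}\,\|x\|\,\|Ax\|\le|s|h+h'\le4\|y\|\,\|Ax\|.
\]
This is the second bound, since $Ax=0$ forces $x=0$ when $s\ne0$.
\end{proof}

Let $H\triangleq(I+\gamma\mathbf{K}\mathbf{T})^{-1}$ for large $|z|$. We now continue $H$ analytically.

\begin{lemma}\label{lem:H}
Assume the hypotheses of Lemma~\ref{lem:res}. Then $H\one=sU\one\Phi$. Furthermore, let $j\ge0$ be an integer and
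\begin{align}\label{form}
\mathbf{E}=s^{j-1}\one a^T+s^j\mathbf{P},
\end{align}
where $a(z)\in\mathbb{C}^m$ and $\mathbf{P}(z)\in\mathbb{C}^{m\times m}$ are analytic on $|z|\ge\sigma$. Then, for $\mathbf{d}\in X^m$,
\begin{align}\label{HE}
H\mathbf{E}\mathbf{d}=s^j\big[U\mathbf{P}\mathbf{d}+U\one\Phi\,(a^T\mathbf{d}-\gamma A^*V\mathbf{A}\mathbf{P}\mathbf{d})\big].
\end{align}
On $\Omega_\lambda$, with $C$ depending also on $a$ and $\mathbf{P}$,
\begin{align}\label{HEb}
\|H\mathbf{E}\|\le\frac{C|s|^j}{|s|+\lambda},\qquad\|H\mathbf{E}\mathbf{A}^*\|\le C|s|^{j-1/2}.
\end{align}
\end{lemma}
\begin{proof}
Note that $\one^T\mathbf{T}U=A^*V\mathbf{A}$. Given $\varphi\in X$ and $\mathbf{h}\in X^m$, put $\xi=\Phi(s\varphi-\gamma A^*V\mathbf{A}\mathbf{h})$. Then
\begin{align*}
&(I+\gamma\mathbf{K}\mathbf{T})U(\mathbf{h}+\one\xi)\\
&\quad=\mathbf{h}+\one\xi+\tfrac\gamma s\one A^*V(\mathbf{A}\mathbf{h}+A\xi)=\mathbf{h}+\one\varphi .
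\end{align*}
Taking $\mathbf{h}=0$ gives the formula for $H\one$. Taking $\varphi=s^{j-1}a^T\mathbf{d}$ and $\mathbf{h}=s^j\mathbf{P}\mathbf{d}$ gives \eqref{HE}. The bounds follow from Lemma~\ref{lem:res} and the identity $a^T\mathbf{A}^*=A^*\mathrm{diag}(a)$.
\end{proof}

Three matrices have the form \eqref{form}. The first is $\mathbf{K}$, with $j=0$. The second is $\mathbf{K}\Pi^\perp$, with $j=q'$. The third is the matrix $\mathbf{E}_0$ defined by
\begin{align}\label{split}
\mathbf{K}=\Big(\frac1s+\kappa\Big)\one\one^T+\mathbf{E}_0,\qquad\kappa\triangleq\frac{\one^T\mathbf{N}\one}{m^2}.
\end{align}
Indeed, $\mathbf{E}_0=\Pi\mathbf{K}\Pi^\perp+\Pi^\perp\mathbf{K}$ has this form with $j=q$, $\one^Ta=0$ and $\one^T\mathbf{P}=0$. If $q<\infty$, then $a(1)$ and $\mathbf{P}(1)$ are real and not both zero. An infinite $q$ or $q'$ may be replaced by any finite value in the upper bounds below.

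\section{Convergence and rate analysis}
Let $\mathbf{e}_k\triangleq\mathbf{x}_k-\one x^*$ and $\bar\nu\triangleq\min\{\nu,q+\frac12\}$. We first bound the error from above, without assuming attainable data.

\begin{proposition}\label{prop:up}
Let Assumptions~\ref{as:prob} and~\ref{as:mix} hold and $\gamma\le\gamma_0$. Then the iterates \eqref{lti} satisfy, for all $k\ge1$,
\[
\|\mathbf{e}_k\|\le C\big(k^{-\bar\nu}+\|\rho\|\,k^{1/2-q'}+\delta\sqrt k\,\big).
\]
\end{proposition}
\begin{proof}
With $\eta=b^\delta-b$, we have $\nabla\mathbf{g}(\mathbf{x}_k)=\mathbf{T}\mathbf{e}_k+\mathbf{A}^*(\rho-\eta)$. Transforming \eqref{lti} gives
\begin{align}\label{three}
\hat{\mathbf{e}}=-\frac zs\,H\big[\one x^*+\gamma\mathbf{K}\mathbf{A}^*\rho-\gamma\mathbf{K}\mathbf{A}^*\eta\big].
\end{align}

By \eqref{HEb} with $j=0$, the noise term is $\mathcal{O}(\delta|s|^{-3/2})$ on $\Omega$. Since $A^*\rho=0$, we have $\mathbf{K}\mathbf{A}^*\rho=\mathbf{K}\Pi^\perp\mathbf{A}^*\rho$. Hence the residual term is $\mathcal{O}(\|\rho\|\,|s|^{q'-3/2})$. Lemma~\ref{lem:tr}(a) converts these into the last two terms of the claim.

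For the remaining term, we compare with the centralized method obtained by deleting $\mathbf{E}_0$ from \eqref{split}. Its transformed error is
\[
\bar e\triangleq-z\,\big(s(I+\gamma\kappa T)+\gamma T\big)^{-1}x^* .
\]
For $t\in[0,m]$, put $D=1+\gamma\kappa t$, so that $|D-1|\le\frac1{20}$. The proof of \eqref{coer}, with $1/D$ in place of $1+\epsilon$, shows that
\begin{align}\label{scal}
|sD+\gamma t|\ge\tfrac15(|s|+\gamma t)\qquad\hbox{on }\Omega .
\end{align}
By \eqref{split}, $(I+\gamma\mathbf{K}\mathbf{T})\one\bar e=-\frac zs\one x^*+\gamma\mathbf{E}_0\mathbf{A}^*A\bar e$. Therefore
\begin{align}\label{bias}
-\tfrac zsH\one x^*=\one\bar e-\gamma H\mathbf{E}_0\mathbf{A}^*A\bar e .
\end{align}

The spectral theorem and \eqref{scal} give
\[
\|A\bar e\|\le C\sup_{0\le t\le m}\frac{t^{\nu+1/2}}{|s|+\gamma t}\le C|s|^{\min\{\nu-1/2,\,0\}}.
\]
By \eqref{HEb}, the last term of \eqref{bias} is $\mathcal{O}(|s|^{\beta-1})$ with $\beta=q+\min\{\nu,\frac12\}\ge\bar\nu$. Its coefficients are thus $\mathcal{O}(k^{-\bar\nu})$.

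To treat $\bar e$, let $J=\lfloor\nu\rfloor$ and write
\[
\frac{t^\nu}{sD+\gamma t}=\sum_{j<J}\frac{(-sD)^jt^{\nu-j-1}}{\gamma^{j+1}}+\Big(\frac{-sD}\gamma\Big)^J\frac{t^{\nu-J}}{sD+\gamma t}.
\]
The sum is analytic and uniformly bounded on $\sigma\le|z|\le2$, so its coefficients are $\mathcal{O}(\sigma^k)$. By \eqref{scal}, the last term is $\mathcal{O}(|s|^{\nu-1})$ uniformly in $t$. Lemma~\ref{lem:tr}(a) and the spectral theorem give $\|\bar e_k\|\le Ck^{-\nu}$.
\end{proof}

The matching lower bound rests on the following effect. The local operators $A_i^*A_i$ can couple two directions that their sum $T$ does not couple. While the agents converge along a well-conditioned direction, they then leave an error in an ill-conditioned one.

\begin{proposition}\label{prop:low}
Let Assumption~\ref{as:mix} hold, and fix any $\gamma>0$ and $\nu>0$. For every sufficiently small $\delta>0$, there are a problem and data satisfying Assumption~\ref{as:prob}, with $\dim X\le4$ and $\rho=0$, such that
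\[
\|x_{i,k}-x^*\|\ge c\,\delta^{2\bar\nu/(2\bar\nu+1)}\quad\hbox{for all $i$ and all $k\ge0$.}
\]
\end{proposition}
\begin{proof}
\emph{Step 1: Scaling.} Multiplying $A$, $b$ and $b^\delta$ by $\sqrt\theta$ has the same effect on the iterates as replacing $\gamma$ by $\theta\gamma$. Multiplying $b$ and $b^\delta$ by a constant multiplies $w$ and all errors by that constant. At the cost of changing $c$, we may therefore take $\gamma\le\gamma_0$ as small as we wish, and it suffices to achieve $\|w\|\le C$. The method acts separately on the summands of an orthogonal direct sum of problems, so we build the example from blocks.

\emph{Step 2: Two scalar blocks.} Let $n$ be large.

The \emph{slow block} has $A_i=\sqrt\tau$, exact attainable data and $x^*=(m\tau)^\nu$. The $\mathbf{K}_j$ are bounded. So if $\|\mathbf{x}_j\|\le x^*/2$ for all $j<k$, then \eqref{lti} gives $\|\mathbf{x}_k\|\le C\tau kx^*$. With $\tau=1/(2Cn)$, induction yields
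\begin{align}\label{slow}
|x_{i,k}-x^*|\ge x^*/2\ge cn^{-\nu}\qquad\hbox{for }k\le n .
\end{align}

The \emph{noisy block} has $A_i=\sqrt\tau$, $b=0$ and $b_i^\delta=\delta/\sqrt m$, so that $x^*=0$. These data are exact for the solution $x'=\delta/\sqrt{m\tau}$. Proposition~\ref{prop:up} with $\nu=\frac12$ and linearity give $|x_{i,k}-x'|\le Cx'/\sqrt{k\tau}$. With $\tau=4C^2/n$, we obtain
\begin{align}\label{noisy}
|x_{i,k}-x^*|\ge x'/2\ge c\,\delta\sqrt n\qquad\hbox{for }k\ge n .
\end{align}

If $\nu\le q+\frac12$, these two blocks with $n=\delta^{-2/(2\nu+1)}$ prove the claim. Assume from now on that $\nu>q+\frac12$.

\emph{Step 3: The coupled block.} Choose $p\in[\frac14,\frac12]^m$ and $\chi\in[-\frac12,\frac12]^m$ with $\one^T\chi=0$. For $0<t\le\frac12$, let
\[
M_i=\begin{pmatrix}p_i&\chi_i\\ \chi_i&1\end{pmatrix},\quad\Lambda=\begin{pmatrix}1&0\\0&\sqrt t\end{pmatrix},\quad A_i=M_i^{1/2}\Lambda .
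\]
Then $\|A_i\|\le1$ and $T=\mathrm{diag}(\bar p,mt)$, where $\bar p=\one^Tp$. Let $\mathsf{e}_1,\mathsf{e}_2$ be the standard basis of $\mathbb{R}^2$. Take $x^*=\mathsf{e}_1$ and exact attainable data. The source condition holds with $\|w\|=\bar p^{-\nu}$.

Here $\bar e=\varepsilon(z)\mathsf{e}_1$, where $\varepsilon$ is independent of $t$, analytic near $z=1$, and nonzero there. Let $a$ and $\mathbf{P}$ belong to $\mathbf{E}_0$. Put $\mathbf{B}=\mathrm{diag}(M_i^{1/2})$ and $B=\mathbf{B}\one$. By \eqref{HE} and \eqref{bias},
\begin{align}\label{ehat}
\hat{\mathbf{e}}=\varepsilon\one\mathsf{e}_1-\gamma\varepsilon s^q\big[U\mathbf{P}\mathbf{T}\one\mathsf{e}_1+U\one\xi\big].
\end{align}
The vector $\xi$ solves $(s+\gamma\Lambda G\Lambda)\xi=\Lambda\omega$, where
\begin{align*}
G&=B^*VB,\\
\omega&=\textstyle\sum_ia_iM_i\mathsf{e}_1-\gamma B^*V\mathbf{B}\Lambda^2\mathbf{P}\mathbf{B}^*B\mathsf{e}_1 .
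\end{align*}
Since $V=(I+\gamma\mathbf{B}\Lambda^2\mathbf{N}\mathbf{B}^*)^{-1}$, both $G$ and $\omega$ are analytic in $(z,t)$ near $(1,0)$. At that point, as $\gamma\to0$,
\begin{align*}
G&=\mathrm{diag}(\bar p,m)+\mathcal{O}(\gamma),\\
\omega&=\begin{pmatrix}a^Tp\\a^T\chi\end{pmatrix}-\gamma\begin{pmatrix}p^T\mathbf{P}p\\\chi^T\mathbf{P}p\end{pmatrix}+\mathcal{O}(\gamma^2).
\end{align*}
Eliminating $\xi_1$ gives
\begin{align}\label{xi}
\xi_2=\frac{\sqrt t\,\tilde\omega}{s+\gamma t\tilde G},\qquad\xi_1=\frac{\omega_1-\gamma\sqrt t\,G_{12}\xi_2}{s+\gamma G_{11}},
\end{align}
where
\[
\tilde\omega=\omega_2-\frac{\gamma G_{21}\omega_1}{s+\gamma G_{11}},\qquad\tilde G=G_{22}-\frac{\gamma G_{21}G_{12}}{s+\gamma G_{11}}.
\]
At $(1,0)$ we have $\tilde G=m+\mathcal{O}(\gamma)$ and $\tilde\omega=\omega_2+\mathcal{O}(\gamma|\omega_1|)$.

We now choose $p$ and $\chi$.
\begin{itemize}
\item If $a(1)\ne0$, take any $p$ and let $\chi$ be a positive multiple of $a(1)$. Then $\tilde\omega(1,0)=a(1)^T\chi+\mathcal{O}(\gamma)$.
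\item If $a(1)=0$, then $\mathbf{P}(1)\ne0$. Choose $p$ with $\mathbf{P}(1)p\ne0$, and let $\chi$ be a positive multiple of $\mathbf{P}(1)p$. Then $\tilde\omega(1,0)=-\gamma\chi^T\mathbf{P}(1)p+\mathcal{O}(\gamma^2)$.
\end{itemize}
In both cases $\one^T\chi=0$. Fix $\gamma$ so small that $\tilde\omega(1,0)\ne0$ and $\tilde G(1,0)>0$.

\emph{Step 4: The slow pole.} Choose a disk $|s|\le\zeta$, with $\zeta\le1-\sigma$, on which $\varepsilon$ and $1/(s+\gamma G_{11})$ are analytic and bounded for all small $t$. By Rouch\'e's theorem, $s+\gamma t\tilde G$ has exactly one zero in this disk when $t$ is small. It is simple and equals
\[
s_*=-\gamma\tilde G(1,0)\,t\,(1+o(1)).
\]
By \eqref{xi}, the residue of $\xi$ at $s_*$ is $\sqrt t\,\tilde\omega(1,0)\mathsf{e}_2+o(\sqrt t)$. Also,
\[
U\one\mathsf{e}_2=\one\mathsf{e}_2-\gamma U\mathbf{N}\mathbf{T}\one\mathsf{e}_2=\one\mathsf{e}_2+\mathcal{O}(\sqrt t).
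\]
By \eqref{ehat}, the residue $Z_i$ of the $i$th block of $\hat{\mathbf{e}}$ therefore satisfies $\|Z_i\|\ge ct^{q+1/2}$.

The boundary of $\Omega\cup\{|s|\le\zeta\}$ lies in $|z|\le\sigma_1$ for some $\sigma_1<1$. On it, $\hat{\mathbf{e}}$ is bounded uniformly in $t$, by Lemma~\ref{lem:H} and \eqref{xi}. Moving the contour to this boundary gives
\[
x_{i,k}-x^*=Z_i(1+s_*)^{k-1}+\mathcal{O}(\sigma_1^k).
\]
Hence there is a constant $C_1$ such that
\begin{align}\label{mid}
\|x_{i,k}-x^*\|\ge ct^{q+1/2}\quad\hbox{for }C_1\log\tfrac1t\le k\le\tfrac1t .
\end{align}

\emph{Step 5: Assembly.} Let $t=\delta^{1/(q+1)}$. Take the direct sum of the coupled block, a slow block with $n=C_1\log\frac1t$, and a noisy block with $n=1/t$. For each $k$, one of \eqref{slow}, \eqref{mid} and \eqref{noisy} applies. For small $\delta$, each gives an error of at least $c\,\delta^{(2q+1)/(2q+2)}$.
\end{proof}

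The two propositions combine into the main result.

\begin{theorem}[Exact saturation]\label{thm:index}
Consider a method \eqref{lti} that satisfies Assumption~\ref{as:mix}.

(a) If $\gamma\le\gamma_0$, then for every $\nu>0$ and all small $\delta$,
\[
c\,\delta^{2\bar\nu/(2\bar\nu+1)}\le\mathcal{E}_\nu(\delta)\le C\delta^{2\bar\nu/(2\bar\nu+1)}.
\]
The upper bound is attained at $k=\lceil\delta^{-2/(2\bar\nu+1)}\rceil$. In particular, the saturation index equals $q+\frac12$. The lower bound holds for every fixed $\gamma>0$.

(b) Let $q<\infty$ and fix $\gamma>0$. There is a single problem, with compact $A_i$, attainable data and $x^*\in\mathrm{range}(T^\nu)$ for all $\nu$, on which no stopping rule guarantees an error $\mathcal{O}(\delta^\theta)$ with $\theta>\frac{2q+1}{2q+2}$.
\end{theorem}
\begin{proof}
Part (a) follows from Propositions~\ref{prop:up} and~\ref{prop:low}, because $q'$ plays no role when $\rho=0$.

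For (b), put $\theta_0=\frac{2q+1}{2q+2}$. For each integer $j>q$, apply Proposition~\ref{prop:low} with $\nu=j$. By Step 1 of its proof, we may also require $\|A_i\|\le1/j$ and $\|w\|\le1/j$. The error is then at least $c_j\delta^{\theta_0}$ for some $c_j>0$. Choose $\delta_j\downarrow0$ with $\delta_j^{1/j}\le c_j$, and form the direct sum of the corresponding problems. Its operators are compact, and its solution lies in the range of every power of $T$. If the noise is placed in the $j$th summand only, then every iterate of every agent has error at least $\delta_j^{\theta_0+1/j}$.
\end{proof}

We next evaluate $q$ for Algorithm~\ref{alg}. Call the step-sizes \emph{balanced} if $\mathbf{R}\boldsymbol{\Gamma}v$ is a multiple of $\one$.

\begin{corollary}[Push-Pull and its cascades]\label{cor:pp}
Under Assumption~\ref{as:RC}, Algorithm~\ref{alg} satisfies Assumption~\ref{as:mix}. Let $\gamma\le\gamma_0$.

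(a) Under Assumption~\ref{as:prob},
\[
\|\mathbf{e}_k\|\le C\big(k^{-\min\{\nu,\ell-1/2\}}+\|\rho\|k^{1/2-\ell}+\delta\sqrt k\,\big).
\]
The saturation index is at least $\ell-\frac12$, with equality if and only if the step-sizes are not balanced.

(b) Push-Pull has index $\frac12$ if the step-sizes are not balanced. If they are balanced, its index is $\frac32$, unless $\mathbf{R}\boldsymbol{\Gamma}=\one\one^T$. In that case it is centralized gradient descent, and the index is infinite.
\end{corollary}
\begin{proof}
Write $(z-\mathbf{R})^{-1}=\one u^T/s+Q_R$ and $(z-\mathbf{C})^{-1}=v\one^T/s+Q_C$. The functions $Q_R$ and $Q_C$ are analytic on $|z|\ge\sigma$ for some $\sigma<1$. Moreover, $Q_R$ annihilates $\one$ and maps $u^\perp$ bijectively onto itself. Likewise, $Q_C$ annihilates $v$ and maps $\one^\perp$ bijectively onto itself. Thus \eqref{Kl} becomes
\[
\mathbf{K}=s^{-1}(\one u^T+s^\ell Q_R^\ell)\,\mathbf{R}\boldsymbol{\Gamma}\,(v\one^T+s^\ell Q_C^\ell).
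\]
Its residue at $z=1$ is $\one\one^T$, so Assumption~\ref{as:mix} holds.

(a) We have $\mathbf{K}\Pi^\perp=\mathcal{O}(s^{\ell-1})$ and
\[
\Pi^\perp\mathbf{K}=\Pi^\perp Q_R^\ell\,\mathbf{R}\boldsymbol{\Gamma}\,\big(s^{\ell-1}v\one^T+s^{2\ell-1}Q_C^\ell\big).
\]
Hence $q'\ge\ell$ and $q\ge\ell-1$. The kernel of $\Pi^\perp Q_R^\ell(1)$ is exactly the span of $\one$. So $q=\ell-1$ if and only if the step-sizes are not balanced. Now apply Proposition~\ref{prop:up} and Theorem~\ref{thm:index}.

(b) Let $\ell=1$ and suppose $q\ge2$. Then $\ord(\Pi^\perp\mathbf{K})\ge2$, so $\mathbf{R}\boldsymbol{\Gamma}$ maps both $v$ and $\one^\perp$ into the span of $\one$. Hence $\mathbf{R}\boldsymbol{\Gamma}=\one h^T$ for some $h$, and $\mathbf{K}\Pi^\perp=\one h^TQ_C\Pi^\perp$. This must vanish at $z=1$, so $h$ is a multiple of $\one$. The normalization gives $h=\one$. Conversely, $\mathbf{R}\boldsymbol{\Gamma}=\one\one^T$ gives $\mathbf{K}=\one\one^T/s$.
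\end{proof}

Algorithm~\ref{alg} pays for a higher index with longer messages. We show that this cost is unavoidable for linear methods that are not tailored to the network.

A \emph{network-oblivious method with $r$ channels} uses a doubly stochastic matrix $\mathbf{W}$. Each agent keeps a state $\xi_{i,k}$ consisting of finitely many vectors, with $\xi_{i,0}=0$, and computes
\begin{align*}
x_{i,k}&=h^T\xi_{i,k},\qquad\psi_{i,k}=S\xi_{i,k}-\gamma d\,\nabla g_i(x_{i,k}),\\
\xi_{i,k+1}&=F\xi_{i,k}+G\textstyle\sum_jW_{ij}\psi_{j,k}-\gamma f\,\nabla g_i(x_{i,k}).
\end{align*}
Gradients are evaluated with the noisy data. The message $\psi_{i,k}$ consists of $r$ vectors. The real coefficient arrays $F,G,S,d,f,h$ are the same for all agents and all networks, and only $\gamma$ may be tuned. A \emph{lazy directed cycle} is a matrix $(1-\theta)I+\theta\mathbf{S}$, where $0<\theta<1$ and $\mathbf{S}$ is a cyclic shift of any size.

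\begin{theorem}[Message size limits the index]\label{thm:band}
(a) Suppose that a network-oblivious method with $r$ channels satisfies Assumption~\ref{as:mix} on every lazy directed cycle. Then there is a finite set $\Sigma\subset\mathbb{C}$ with the following property. If the method satisfies Assumption~\ref{as:mix} on $\mathbf{W}$, and $\mathbf{W}$ has an eigenvalue outside $\Sigma$, then the index is at most $r-\frac12$ for every fixed $\gamma$.

(b) One such method has index exactly $r-\frac12$, for $\gamma\le\gamma_0$, on every doubly stochastic $\mathbf{W}$ with a positive diagonal and a strongly connected digraph.
\end{theorem}
\begin{proof}
(a) On an eigenvector of $\mathbf{W}$ with eigenvalue $\mu$, the transfer matrix acts as the scalar
\[
\phi(z,\mu)=h^T(z-F-\mu GS)^{-1}(f+\mu Gd).
\]
Eigenvectors with $\mu\ne1$ are orthogonal to $\one$. So Assumption~\ref{as:mix} on the lazy cycles has two consequences. First, $\phi(\cdot,1)$ has a simple pole at $z=1$. Second, $\phi(\cdot,\mu)$ has no pole in $|z|>1$ for a set of $\mu$ that is dense in the unit disk.

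Put $\epsilon=1-\mu$ and write
\[
\phi=s^j\,P(s,\epsilon)/D(s,\epsilon),
\]
where $j\in\mathbb{Z}$ and $P,D$ are coprime polynomials, neither divisible by $s$. The polynomial $D$ divides $\det(z-F-\mu GS)$. Since $GS$ has rank at most $r$, the degree of $D$ in $\epsilon$ is at most $r$.

Let $\Sigma$ consist of $1$ and the finitely many $\mu$ with $P(0,\epsilon)D(0,\epsilon)=0$. For $\mu\notin\Sigma$ we have $\ord\phi(\cdot,\mu)=j$. Hence $q\le j$ whenever $\mathbf{W}$ has such an eigenvalue. By Proposition~\ref{prop:low}, it suffices to prove $j\le r-1$.

Suppose $j\ge r$. Because $\phi(\cdot,1)$ has a pole, $D(s,0)$ vanishes at $s=0$ to some order $n\ge r+1$. On the other hand, $D(0,\epsilon)$ vanishes at $\epsilon=0$ to some order $n'\le r$. By the Weierstrass preparation theorem, $n$ roots of $D(\cdot,\epsilon)$ tend to zero with $\epsilon$, and their product has order $\epsilon^{n'}$. So one of them has a Puiseux expansion $s\sim\alpha\epsilon^\beta$ with $\alpha\ne0$ and $0<\beta<1$.

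The reduced denominator $n''$ of $\beta$ is at least $2$. The conjugate roots have leading terms $\alpha\epsilon^\beta$ times all $n''$th roots of unity. For a suitable $\arg\epsilon\in(-\frac\pi2,\frac\pi2)$, one of these terms has positive real part. Thus $D$ has a root with $|z|>1$ for all $\mu$ in an open subset of the unit disk. Since $P$ and $D$ have finitely many common zeros, this root is a pole of $\phi(\cdot,\mu)$ for all but finitely many such $\mu$. This contradicts the second consequence above.

(b) Start from zero, put $\mathbf{x}_k=\mathbf{x}^r_k$, and use
\begin{align*}
\mathbf{x}^1_{k+1}&=\mathbf{W}\mathbf{x}^1_k-\gamma\nabla\mathbf{g}(\mathbf{x}_k),\\
\mathbf{x}^l_{k+1}&=\mathbf{W}\mathbf{x}^l_k+\mathbf{x}^{l-1}_{k+1}-\mathbf{x}^{l-1}_k,\qquad2\le l\le r .
\end{align*}
Then $\mathbf{K}=s^{r-1}(z-\mathbf{W})^{-r}=\Pi/s+s^{r-1}(z-\mathbf{W})^{-r}\Pi^\perp$. Hence $q=r-1$, and Theorem~\ref{thm:index} applies.
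\end{proof}

Finally, we turn to the iteratively regularized method. Its index does not depend on whether the step-sizes are balanced.

\begin{theorem}[Iterative regularization]\label{thm:ir}
Let Assumptions~\ref{as:prob} and~\ref{as:mix} hold, with $q'\ge1$ and $\gamma\le\gamma_0$. This includes Push-Pull under Assumption~\ref{as:RC}. Then the iterates \eqref{ir} satisfy $\|\mathbf{e}_k\|\le C\omega_k$ for all $k\ge0$, where
\[
\omega_k\triangleq(1+\|\rho\|)\lambda_k^{\min\{\nu,1\}}+\delta\lambda_k^{-1/2}.
\]
The saturation index of \eqref{ir} is exactly $1$.
\end{theorem}
\begin{proof}
\emph{Step 1: The Tikhonov trajectory.} Let $x(\lambda)=(T+\lambda)^{-1}A^*b^\delta$. Since $A^*b=Tx^*$, the spectral theorem gives, for $0<\lambda\le1$,
\begin{align}\label{tik}
\|x(\lambda)-x^*\|+\lambda\Big\|\frac{dx}{d\lambda}\Big\|\le C\big(\lambda^{\min\{\nu,1\}}+\delta\lambda^{-1/2}\big).
\end{align}
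Put
\[
\mathbf{h}_j=\mathbf{x}_j-\one x(\lambda_j),\qquad\boldsymbol{\pi}_j=\nabla\mathbf{g}(\one x(\lambda_j))+\tfrac{\lambda_j}m\one x(\lambda_j).
\]
Then $\one^T\boldsymbol{\pi}_j=0$. Let $\Delta$ denote the backward difference, with all terms of index $-1$ set to zero. From \eqref{tik} and $\lambda_{j-1}-\lambda_j\le C\lambda_j/(j+1)$ for $j\ge1$, we obtain
\[
\|\Delta x(\lambda_j)\|+\|\Delta\boldsymbol{\pi}_j\|\le C\omega_j/(j+1)\qquad\hbox{for all }j\ge0 .
\]
The term $\|\rho\|$ in $\omega_j$ is needed only for $j=0$.

\emph{Step 2: Freezing the parameter.} Fix $k$ and let $\lambda=\lambda_k$. Let $H_\lambda$ be $H$ with $\mathbf{T}$ replaced by $\mathbf{T}+\lambda/m$. This amounts to appending $\sqrt{\lambda/m}\,I$ to each $A_i$, so Lemma~\ref{lem:H} applies on $\Omega_\lambda$. The regularized gradient at time $j$ equals
\[
(\mathbf{T}+\tfrac\lambda m)\mathbf{h}_j+\boldsymbol{\pi}_j+\tfrac{\lambda_j-\lambda}m\mathbf{h}_j .
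\]
Transforming \eqref{ir} expresses $-\mathbf{h}$ as a sum of three causal convolutions. The inputs are $\Delta x(\lambda_j)$, $\Delta\boldsymbol{\pi}_j$ and $(\lambda_j-\lambda)\mathbf{h}_j/m$. The respective kernels have transforms
\[
\tfrac zsH_\lambda\one,\qquad\gamma\tfrac zsH_\lambda\mathbf{K}\Pi^\perp,\qquad\gamma H_\lambda\mathbf{K}.
\]
Since $q'\ge1$, all three are analytic and bounded by $C/(|s|+\lambda)$ on $\Omega_\lambda$. Lemma~\ref{lem:tr}(b) gives
\begin{align}\label{volt}
\|\mathbf{h}_k\|\le C\sum_{j\le k}e^{-c\lambda_k(k-j)}\Big[\frac{\omega_j}{j+1}+(\lambda_j-\lambda_k)\|\mathbf{h}_j\|\Big].
\end{align}

\emph{Step 3: Induction.} Put $\theta_j=\omega_j/((j+1)\lambda_j)$, and suppose $\|\mathbf{h}_j\|\le M\theta_j$ for $j<k$.

For $k/2\le j\le k$, we have $\theta_j\le C\theta_k$ and $\lambda_j-\lambda_k\le C\lambda_k(k-j)/(k+1)$. These indices contribute at most
\[
C\theta_k+\frac{CM\theta_k}{(k+1)\lambda_k}
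\]
to \eqref{volt}. For $j<k/2$, we have $\theta_j\le(k+1)^2\theta_k$, while the exponential is at most $e^{-ck^{1-\vartheta}}$. Therefore
\[
\|\mathbf{h}_k\|\le(C+o(1)M)\theta_k ,
\]
where $o(1)\to0$ as $k\to\infty$, uniformly over all problems. The finitely many indices with $o(1)>\frac12$ only enlarge the constant. Hence
\begin{align}\label{track}
\|\mathbf{h}_k\|\le\frac{C\omega_k}{(k+1)\lambda_k}.
\end{align}
With \eqref{tik}, this proves $\|\mathbf{e}_k\|\le C\omega_k$. For $\nu\le1$, stopping at the first $k$ with $\lambda_k\le\delta^{2/(2\nu+1)}$ gives the optimal order.

\emph{Step 4: Saturation.} We use three scalar blocks.

The first has $A_i=1$, $x^*=1$ and exact data. Here $x^*-x(\lambda)=\lambda/(m+\lambda)$, and \eqref{track} with $\nu=1$ gives $\|\mathbf{h}_k\|=o(\lambda_k)$. So every agent has error at least $c\lambda_k$ for all $k$ beyond some $k_0$.

The second has $A_i=\sqrt{\tau_0}$, $x^*=1$ and exact data. Its first $k_0$ iterates are $\mathcal{O}(\tau_0)$. For a small fixed $\tau_0$, their errors exceed $\frac12$. The two blocks together thus have error at least $c\lambda_k$ for all $k$.

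The third is the noisy block of Proposition~\ref{prop:low}, with $\tau=\delta^{2/3}$. The upper bound with $\nu=1$ gives $|x_{i,k}-x'|\le C\lambda_kx'/\tau$. So its error is at least $x'/2\ge c\delta^{2/3}$ whenever $\lambda_k\le\tau/(2C)$.

For every $k$, the direct sum has error at least $c\delta^{2/3}$. It satisfies the source condition for every $\nu$, after scaling the data by a constant. Hence $\mathcal{E}_\nu(\delta)\ge c\delta^{2/3}$ for all $\nu$, and the index is $1$.
\end{proof}

\section{Examples}
\noindent\textbf{(1) A network of three agents:} Take the edges $1\to2$, $2\to3$, $3\to1$ and $1\to3$. Let each agent weight itself and its neighbors equally, so that
\[
\mathbf{R}=\begin{pmatrix}\frac12&0&\frac12\\[2pt]\frac12&\frac12&0\\[2pt]\frac13&\frac13&\frac13\end{pmatrix},\qquad\mathbf{C}=\begin{pmatrix}\frac13&0&\frac12\\[2pt]\frac13&\frac12&0\\[2pt]\frac13&\frac12&\frac12\end{pmatrix}.
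\]
Then $v$ is proportional to $(3,2,4)$, and $\mathbf{R}v$ is proportional to $(7,5,6)$. Equal step-sizes are therefore not balanced, whereas step-sizes proportional to $(\frac13,\frac12,\frac14)$ are. The table lists the index and the order of $\mathcal{E}_\nu(\delta)$ for large $\nu$, with small fixed steps.

\begin{center}
\begin{tabular}{lcc}
\toprule
Method&Index&Error\\
\midrule
Push-Pull, equal steps&$1/2$&$\delta^{1/2}$\\
Iteratively regularized Push-Pull&$1$&$\delta^{2/3}$\\
Push-Pull, balanced steps&$3/2$&$\delta^{3/4}$\\
Algorithm~\ref{alg}, equal steps&$\ell-1/2$&$\delta^{1-1/(2\ell)}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textit{Insights:} The regularization introduced in \cite{Y} improves the worst-case accuracy of Push-Pull on this network, although it would reduce the accuracy of centralized gradient descent on smooth solutions. The relative step-sizes change the exponent of the error, and not only its constant.

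\noindent\textbf{(2) Undirected networks:} Let $\mathbf{W}$ be symmetric and doubly stochastic, with a positive diagonal and a connected graph. Distributed gradient descent has $\mathbf{K}=(z-\mathbf{W})^{-1}$, so its index is $\frac12$. EXTRA has
\[
\mathbf{K}=s\big(z^2-(z-\tfrac12)(I+\mathbf{W})\big)^{-1}.
\]
For an eigenvalue $\mu\in(-1,1)$, the two poles have modulus $\sqrt{(1+\mu)/2}<1$, and the zero at $z=1$ is simple. So Assumption~\ref{as:mix} holds, $q=1$, and the index is $\frac32$.

\noindent\textit{Insights:} EXTRA can be implemented with a single channel. By Theorem~\ref{thm:band}, no single-channel method that also mixes on all lazy directed cycles has an index above $\frac12$ for generic weights. The bound $r-\frac12$ is thus specific to methods that must also work on directed networks.

\end{document}
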